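# Two Thresholds for Noisy Invariant Pairs: Unlabeled Test Data and an Optimal Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

GRIT (Bai et al., 2026a) removes spurious correlations using $k$ noisy invariant pairs in dimension $d$. Its guarantee requires $k\ge d$. We determine how far this requirement can be lowered by any learner. We assume bounded features, a fixed spurious dimension $s$, isotropic Gaussian pair noise of known level, and signal-to-noise ratios in a fixed interval. The benchmark is the error OPT of the best invariant linear classifier whose norm is at most a sufficiently large constant.

As the dimension and sample sizes grow, a learner that sees a batch of unlabeled test points meets two thresholds. Below $d^{1-1/s}$ pairs, its worst-case error is at chance even when $\mathrm{OPT}=0$. Between $d^{1-1/s}$ and $d^{1-1/(2s)}$ pairs, it can achieve $2\,\mathrm{OPT}+o(1)$, and the factor 2 is optimal. Above the second threshold, it can achieve $\mathrm{OPT}+o(1)$. Without the test batch, no learner, linear or not, achieves any finite factor below the second threshold.

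## 1 Introduction

An invariant pair shows the same content under two values of a spurious attribute. Bai et al. (2026a) use such pairs to make a linear probe robust. Their method, GRIT, applies PCA to the pair differences and erases the leading directions. At a fixed signal-to-noise ratio, they bound the gap between test and training loss by a term of order $\sqrt{d\log d/k}$, for $k\ge d$.

Later work supports this linear scaling. A revised analysis removes the logarithm and gives an example on which GRIT attains its rate (Bai et al., 2026b). Linear erasers with a fixed budget provably need order $d$ calibration samples (Aimoldin et al., 2026; Kaleem, 2026). These results concern erasure, however, and a classifier only has to get its labels right. (Appendix A discusses earlier work further.)

This leads to our question: **How many noisy invariant pairs does an unrestricted learner need to compete with the best invariant classifier, and do unlabeled test points reduce that number?**

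We answer it for bounded features, Gaussian pair noise, fixed spurious dimension $s$ and a fixed range of signal-to-noise ratios. The table gives the smallest $R$ for which worst-case test error $R\cdot\mathrm{OPT}+o(1)$ is achievable. The dimension and sample sizes tend to infinity, and the benchmark's norm bound is a sufficiently large constant.

| | $k=O(d^{1-1/s})$ | $d^{1-1/s}\ll k=O(d^{1-1/(2s)})$ | $k\gg d^{1-1/(2s)}$ |
|---|---|---|---|
| Unlabeled test batch | $\infty$ | $\mathbf 2$ | $1$ |
| One test point at a time | $\infty$ | $\infty$ | $1$ |

In this setting, the main contributions are as follows.

- We introduce Least Erasure Adaptation (LEA), which achieves the factor 2 once $k\gg d^{1-1/s}$. For $s=1$, its number of pairs is independent of the dimension.
- We prove that neither this exponent nor, up to the second threshold, the factor 2 can be improved.
- We prove that the test batch is essential. Methods that do not use it, including GRIT and its kernel version, need $k\gg d^{1-1/(2s)}$ for any finite factor.

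## 2 Problem Setup

Fix an integer $s\ge1$ and reals $0<a<b$, all known to the learner. Constants $C,c>0$ depend only on $(s,a,b)$. The unmarked matrix norm is the operator norm.

**Subspaces and Shifts.** We use the shift model of Bai et al. (2026a) with bounded embeddings and labels $y\in\{\pm1\}$.

**Assumption 1 (Spurious Shift with Bounded Features).** *We have $\mathbb R^d=\mathcal S_{\rm core}\oplus\mathcal S_{\rm sp}$ with $\dim\mathcal S_{\rm sp}=s$. The pair $(z_{\rm core},y)$ has the same law in training and test. In both domains, $\|z\|\le1$.*

**Pair Observations.** Let $\mathcal C$ be the compact set of positive semidefinite $d\times d$ matrices of rank $s$ with nonzero eigenvalues in $[a,b]$. For $\Sigma'\in\mathcal C$, let $P_{\Sigma'}$ be the orthogonal projector onto its **kernel**.

**Assumption 2 (Gaussian Noisy Pairs).** *The learner observes differences $\delta_i=v_i+\xi_i$ for $i\le k$. The vectors $v_i\in\mathcal S_{\rm sp}$ are deterministic, and $\Sigma:=\frac1k\sum_iv_iv_i^\top\in\mathcal C$. The $\xi_i\sim N(0,I_d)$ are independent of each other and of all other data.*

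Any known noise level reduces to 1 by rescaling the differences. Thus $[a,b]$ is a range of signal-to-noise ratios. An *instance* consists of subspaces, distributions and vectors $v_i$ satisfying both assumptions.

**Learners and Benchmark.** Every learner receives the differences and $n$ i.i.d. labeled training points, and may randomize. A *batch learner* also receives $n$ i.i.d. unlabeled test points and labels them. A *pointwise learner* receives and labels one test point. The pointwise case covers every classifier trained without test data. We write $\mathrm{err}$ for the fraction of test points labeled incorrectly.

Let $\operatorname{clip}$ truncate to $[-1,1]$, and fix $B\ge1$. Define
$$\mathcal H(\Sigma')=\{z\mapsto \operatorname{clip}(w^\top z+w_0):\ \Sigma'w=0,\ \|w\|\le B,\ |w_0|\le B\},$$
$$L(h)=\tfrac12\,\mathbb E_{\rm train}|y-h(z)|,\qquad \mathrm{OPT}=\min_{h\in\mathcal H(\Sigma)}L(h).$$
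Here $L(h)$ is the error of predicting a random label with mean $h(z)$. In particular, OPT is at most the margin error, at margin $1/B$, of any unit vector orthogonal to $\mathcal S_{\rm sp}$. By Assumption 1, training and test losses agree whenever $\Sigma w=0$.

**Definition 1 (Optimal Ratio).** *Let $k(d),n(d)\to\infty$ as $d\to\infty$. A sequence of learners has ratio $R$ if*
$$\limsup_{d\to\infty}\ \sup_{\rm instances}\big(\mathbb E\,\mathrm{err}-R\cdot\mathrm{OPT}\big)\le0 .$$
*The optimal ratio is the infimum of achievable ratios, or $\infty$ if there is none.*

## 3 Least Erasure Adaptation (LEA)

When $k\ll d$, the spurious subspace cannot be recovered from the pairs. Low powers of $\Sigma$ can still be estimated along given directions, as in Kong and Valiant (2018). Put
$$\varepsilon_m^2=\frac1k\Big(1+\frac dk\Big)^{m-1}.$$
Then $\varepsilon_m\to0$ exactly when $k/d^{1-1/m}\to\infty$.

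**Lemma 1 (Moment Estimates).** *Under Assumption 2, one can compute random matrices $M_1,\dots,M_{2s}$ from the differences with the following property. For every fixed matrix $Y$ with $d$ rows and $\|Y\|_F\le1$,*
$$\mathbb E\|Y^\top(M_j-\Sigma^j)Y\|_F^2\le C\varepsilon_j^2 .$$

Collect the training points $z_i$ and test points $z_i'$ in
$$Z=(2n)^{-1/2}[z_1,\dots,z_n,z'_1,\dots,z'_n].$$
For proposed test labels $\hat y\in\{\pm1\}^n$, set
$$\hat L(h)=\frac1{2n}\sum_i|y_i-h(z_i)|,\qquad \hat L'(h;\hat y)=\frac1{2n}\sum_i|\hat y_i-h(z'_i)| .$$
Given tolerances $t_1,t_2$, call $(\Sigma',\hat y)\in\mathcal C\times\{\pm1\}^n$ *admissible* if
$$\|Z^\top(\Sigma'^j-M_j)Z\|\le t_1\quad\text{for }1\le j\le s,\tag{1}$$
$$\hat L'(h;\hat y)\le\hat L(h)+2t_2\quad\text{for all }h\in\mathcal H(\Sigma').\tag{2}$$
Condition (1) says that the model explains the pairs. Condition (2) says that its invariant classifiers transfer to the proposed labels.

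**LEA returns the labels of an admissible pair that maximizes $\|P_{\Sigma'}Z\|_F^2$.** In other words, it chooses the explanation that erases the least of the sample. The admissible set is compact. If it is empty, LEA returns arbitrary labels.

## 4 Theoretical Guarantees and Lower Bounds

We first show what $s$ moments reveal about the spurious subspace. We then derive finite-sample guarantees and the matching lower bounds.

**Comparing Two Models.** The two thresholds come from the two cases of one inequality.

**Lemma 2 (Determinant Bound).** *Let $\Sigma,\Sigma'\in\mathcal C$, $r\in\{1,2\}$, and $Y\in\mathbb R^{d\times r}$ with $\|Y\|\le1$. Then*
$$\big|\det\big(Y^\top(P_\Sigma-P_{\Sigma'})Y\big)\big|\le C\max_{1\le j\le 2s/r}\|Y^\top(\Sigma^j-\Sigma'^j)Y\| .$$

With $r=1$, the lemma shows that $2s$ moments determine the invariant Gram matrix $Z^\top P_\Sigma Z$. With $r=2$, it shows that two models sharing only $s$ moments have Gram matrices whose difference has rank at most one. Such matrices are comparable in the semidefinite order. The model that erases least therefore retains every classifier that the true model retains, as seen on the sample.

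**Finite-Sample Guarantees.** A stable version of this argument gives the main upper bound.

**Theorem 1 (Factor Two).** *Under Assumptions 1 and 2, let $\eta\in(0,1)$. Run LEA with $t_1=C_1\varepsilon_s/\sqrt\eta$ and $t_2=C_1B\sqrt{\log(2/\eta)/n}$, for a suitable $C_1=C_1(s,a,b)$. With probability at least $1-\eta$,*
$$\mathrm{err}\le2\,\mathrm{OPT}+CB\left[\Big(\frac{(1+d/k)^{s-1}}{\eta k}\Big)^{1/8}+\sqrt{\frac{\log(2/\eta)}n}\right].$$

With twice as many moments, one can remove both the factor 2 and the test batch.

**Theorem 2 (Factor One).** *Under Assumptions 1 and 2, there is a pointwise learner with*
$$\mathbb E\,\mathrm{err}\le\mathrm{OPT}+CB\big(\varepsilon_{2s}+n^{-1/2}\big)^{1/2}.$$

**Lower Bounds.** The next result holds however large $n$ is.

**Theorem 3 (Limits for All Learners).** *There is $B_0=B_0(s,a,b)$ such that the following hold for fixed $B\ge B_0$ as $d,k\to\infty$. All errors are worst-case expected errors over the stated instances.*

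*(a) Let $s\ge2$ and $k=O(d^{1-1/s})$. On instances with $\mathrm{OPT}=0$, the error of any sequence of batch learners has a positive lower limit. If $k=o(d^{1-1/s})$, it is at least $\frac12-o(1)$.*

*(b) Let $k=O(d^{1-1/(2s)})$. Suppose a sequence of batch learners has vanishing error on instances with $\mathrm{OPT}=0$. Then, for each $p\in(0,\frac12]$, its error on instances with $\mathrm{OPT}=p$ is at least $2p-o(1)$.*

*(c) Let $k=O(d^{1-1/(2s)})$. On instances with $\mathrm{OPT}\le Cd^{-1/2}$, the error of any sequence of pointwise learners has a positive lower limit. If $k=o(d^{1-1/(2s)})$, it is at least $\frac14-o(1)$.*

**Corollary 4 (Two Thresholds).** *Under Assumptions 1 and 2, with fixed $B\ge B_0$, the optimal ratios of Definition 1 are those in the table of Section 1. For $s=1$, the first column is empty because $k\to\infty$.*

The instance behind part (a) is a plain reversal of a spurious correlation. Two features predict the label in training, and one of them flips at test time. The test batch shows that a flip occurred, but the pairs do not show which feature flipped.

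Part (b) has a further consequence. In the middle regime, LEA learns whenever $\mathrm{OPT}=0$. Yet the proof shows that no procedure can distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}=\frac12$ with vanishing error. Learning is therefore cheaper than deciding whether learning is possible, the reverse of the ordering that Kong and Valiant (2018) found for regression.

## 5 Extensions and Limitations

**Extension: Non-Gaussian Pairs.** Suppose instead that the $\delta_i$ are i.i.d., independent of the other data, and $k\ge2s$. Assume $\mathbb E\,\delta\delta^\top=\Sigma+I$, where $\Sigma\in\mathcal C$ has range $\mathcal S_{\rm sp}$, and $\mathbb E(x^\top\delta)^4\le K\|x\|^4$ for all $x$. Then Theorems 1 and 2 hold with constants that also depend on $K$ (Appendix B.2).

**Limitations.** The upper bounds use bounded features and a known noise level, which GRIT's bound does not need. They concern classification error rather than log loss. The constants are not uniform in $s$. We prove optimality of the thresholds and ratios, but not of the remainder terms. We do not claim that LEA runs in polynomial time.

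## A Expanded Related Works

**Erasure from finite samples:** Aimoldin et al. (2026) find the exact minimax residual for removing a mean shift with one linear map under a distortion budget. At fixed signal strength, detection takes order $\sqrt d$ pairs and removal takes order $d$. Kaleem (2026) proves a related bound for erasers fitted on labeled data alone, and shows empirically that unlabeled data can help for some attributes. Our lower bounds place no restriction on the form of the predictor.

**Sublinear moment estimation:** The cost $d^{1-1/m}$ of an $m$-th spectral moment is due to Kong and Valiant (2017, 2018), who also prove lower bounds for their estimation problems. Lemma 1 adapts their idea using the standard device of splitting a Gaussian observation into independent copies (Nemirovski, 2000). Discrete measures with matching moments are a standard lower-bound tool (see Wu and Yang, 2020). The pole count in Lemma 2 is akin to degree arguments in partial realization theory (Tether, 1970). To our knowledge, its use to order invariant hypothesis classes is new, as is the resulting middle regime.

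**Domain adaptation:** The triangle inequality that ends the proof of Theorem 1 follows Ben-David et al. (2010a). Ambiguity between labelings with the same unlabeled marginals underlies the impossibility results of Ben-David et al. (2010b). We determine how many pairs resolve that ambiguity.

**Spiked models:** Onatski et al. (2013) analyze the likelihood ratio below the PCA threshold. Perry et al. (2018) use the conditioned second-moment method that appears in Lemma 3. Our learners also see vectors correlated with the spikes, so we additionally need the posterior law of the spikes in total variation.

## B Proofs

### B.1 Previous Results

**Fact 1** (Bartlett and Mendelson, 2002). Take $n$ i.i.d. labeled points with $\|z\|\le1$, and let $B'\ge1$. Consider all $h(z)=\operatorname{clip}(w^\top z+w_0)$ with $\|w\|,|w_0|\le B'$. The supremum of the absolute difference between empirical and expected values of $\frac12|y-h(z)|$ has mean at most $CB'/\sqrt n$. With probability at least $1-\eta$, it is at most $CB'\sqrt{\log(2/\eta)/n}$.

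**Fact 2** (Davidson and Szarek, 2001). For $k\le d$, the $k$ singular values of a standard Gaussian $k\times d$ matrix lie in $[\sqrt d-2\sqrt k,\sqrt d+2\sqrt k]$ with probability at least $1-2e^{-k/2}$.

**Fact 3** (Gross, 1975). Let $\tilde\pi$ be Gaussian with precision matrix $\succeq cI$. If $\Phi$ is smooth and $\pi\propto e^{-\Phi}\tilde\pi$ is a probability measure, then
$$\mathrm{KL}(\pi\|\tilde\pi)\le\frac1{2c}\mathbb E_\pi\|\nabla\Phi\|^2.$$

### B.2 Proof of Lemma 1

Stack the differences as the rows of $X=V+\Xi_1$, so that $\Sigma=V^\top V/k$. Let $N=4s$ and draw independent standard Gaussian matrices $\Xi_2,\dots,\Xi_N$. Let $O$ be an $N\times N$ orthogonal matrix whose first column has all entries $N^{-1/2}$. The matrices
$$X_l=X+\sqrt N\sum_{i\ge2}O_{li}\Xi_i=V+\sqrt N\sum_{i\ge1}O_{li}\Xi_i$$
are independent. Each equals $V$ plus i.i.d. $N(0,N)$ noise.

The matrices $\hat\Sigma_l=X_{2l-1}^\top X_{2l}/k$, for $l\le2s$, are therefore independent with mean $\Sigma$. For fixed $x,x'$, the error $x^\top(\hat\Sigma_l-\Sigma)x'$ is a sum of two signal–noise terms and one noise–noise term. These are uncorrelated, with total variance at most $(2Nb+N^2)\|x\|^2\|x'\|^2/k$. Hence
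$$\mathbb E\big(x^\top(\hat\Sigma_l-\Sigma)x'\big)^2\le\frac Ck\|x\|^2\|x'\|^2.\tag{3}$$
Summing over an orthonormal basis of vectors $x$ gives $\mathbb E\|\hat\Sigma_lx'\|^2\le C(1+d/k)\|x'\|^2$.

Set $M_j=\hat\Sigma_1\cdots\hat\Sigma_j$. Then
$$M_j-\Sigma^j=\sum_{i=1}^j\Sigma^{i-1}(\hat\Sigma_i-\Sigma)\hat\Sigma_{i+1}\cdots\hat\Sigma_j .$$
In each term, condition on the later factors and apply (3). Then apply the norm bound to the at most $j-1$ remaining factors. This gives
$$\mathbb E\big(x^\top(M_j-\Sigma^j)x'\big)^2\le C\varepsilon_j^2\|x\|^2\|x'\|^2.$$
Summing over all pairs of columns of $Y$ proves the lemma. □

For the extension in Section 5, take $2s$ disjoint batches of $\lfloor k/(2s)\rfloor$ differences. Let $\hat\Sigma_l$ be the average of $\delta_i\delta_i^\top-I$ over batch $l$. These matrices are independent and unbiased, and (3) follows from Cauchy–Schwarz. The next three proofs use the pairs only through Lemma 1.

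### B.3 Proof of Lemma 2

Let $\Gamma=Y^\top(P_\Sigma-P_{\Sigma'})Y$ and $D_j=Y^\top(\Sigma^j-\Sigma'^j)Y$. List the nonzero eigenvalues of $\Sigma$ and $\Sigma'$, with multiplicity, as $\lambda_1,\dots,\lambda_{2s}$. The spectral theorem gives
$$F(t):=Y^\top\big[(I-t\Sigma)^{-1}-(I-t\Sigma')^{-1}\big]Y=\Gamma+\sum_{i=1}^{2s}\frac{E_i}{1-t\lambda_i},$$
where each $E_i$ has rank at most one. Consequently $\det(\Gamma+\sum_ix_iE_i)$ is affine in each $x_i$ separately. It follows that
$$G(t)=\det F(t)\prod_{i=1}^{2s}(1-t\lambda_i)$$
is a polynomial of degree at most $2s$, whose $t^{2s}$ coefficient is $\det\Gamma\cdot\prod_i\lambda_i$.

Near zero, $F(t)=\sum_{j\ge1}t^jD_j$. The same coefficient is thus a sum of at most $C$ terms. Each term is a bounded factor times a product of $r$ entries, taken from $D_{j_1},\dots,D_{j_r}$ with $j_1+\dots+j_r\le2s$. One of these indices is at most $2s/r$, and $\|D_j\|\le b^j$ for every $j$. Since $\prod_i\lambda_i\ge a^{2s}$, the claim follows. □

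### B.4 Proof of Theorem 1

**Step 1: The truth is admissible.** Let $y'$ be the true test labels. The matrix $Z$ is independent of the $M_j$, and $\|Z\|_F\le1$. By Lemma 1, Markov's inequality and Fact 1, the following hold together with probability at least $1-\eta$:

- $\Sigma$ satisfies (1).
- For every $h\in\mathcal H(\Sigma)$, both $\hat L(h)$ and $\hat L'(h;y')$ are within $t_2$ of $L(h)$.

On this event, $(\Sigma,y')$ is admissible. Let $(\Sigma^\circ,\hat y)$ be the pair chosen by LEA.

**Step 2: The chosen model nearly dominates the truth.** Put $\Gamma=Z^\top(P_{\Sigma^\circ}-P_\Sigma)Z$. Maximality gives $\operatorname{tr}\Gamma\ge0$. Since $\Gamma\preceq Z^\top(I-P_\Sigma)Z$, it has at most $s$ positive eigenvalues.

Let $\nu=\max\{0,-\lambda_{\min}(\Gamma)\}$. If $\nu>0$, these two facts imply $\lambda_{\max}(\Gamma)\ge\nu/s$. Take orthonormal eigenvectors $x_1,x_2$ for the two extreme eigenvalues, and apply Lemma 2 to $Y=Z[x_1,x_2]$. Both models satisfy (1), so
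$$\nu^2/s\le\nu\,\lambda_{\max}(\Gamma)\le Ct_1 .$$
In all cases, therefore, $\sqrt\nu\le Ct_1^{1/4}$ and
$$\|P_\Sigma Zx\|\le\|P_{\Sigma^\circ}Zx\|+\sqrt\nu\,\|x\|\quad\text{for every }x.\tag{4}$$

**Step 3: The chosen model retains the optimal classifier.** The compact convex set $\{Z^\top w:\Sigma'w=0,\ \|w\|\le B\}$ has support function $x\mapsto B\|P_{\Sigma'}Zx\|$. By (4), every point of the set for $\Sigma$ lies within distance $B\sqrt\nu$ of the set for $\Sigma^\circ$.

Let $h^*\in\mathcal H(\Sigma)$ attain OPT, with weight vector $w^*$. There is then $h^\circ\in\mathcal H(\Sigma^\circ)$ with the same intercept and $\|Z^\top(w^\circ-w^*)\|\le B\sqrt\nu$. Clipping is 1-Lipschitz, so Cauchy–Schwarz gives
$$\frac1{2n}\sum_i\Big(|h^\circ(z_i)-h^*(z_i)|+|h^\circ(z'_i)-h^*(z'_i)|\Big)\le B\sqrt\nu .$$

**Step 4: Error bound.** Apply (2) to $h^\circ$ and use the last display. This yields
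$$\hat L'(h^*;\hat y)\le\hat L(h^*)+2t_2+B\sqrt\nu.$$
By the triangle inequality,
$$\mathrm{err}=\frac1{2n}\sum_i|\hat y_i-y'_i|\le\hat L'(h^*;\hat y)+\hat L'(h^*;y')\le2\,\mathrm{OPT}+4t_2+CBt_1^{1/4}.\qquad\square$$

### B.5 Proof of Theorem 2

Let $Y$ be independent of the $M_j$, with $\|Y\|_F\le1$. Choose $\Sigma'\in\mathcal C$ to minimize $\max_{j\le2s}\|Y^\top(\Sigma'^j-M_j)Y\|$. Apply Lemma 2 with $r=1$ to $Yx$ for each unit vector $x$. Together with Lemma 1, this gives
$$\mathbb E\|Y^\top(P_{\Sigma'}-P_\Sigma)Y\|\le C\varepsilon_{2s}.$$

In this proof, let $Z=n^{-1/2}[z_1,\dots,z_n]$, and let $z'$ be the test point. Taking $Y=Z$ gives an estimate $\hat W$ of $W=Z^\top P_\Sigma Z$. Taking $Y=[Z,z']/\sqrt2$ gives an estimate $\hat g$ of $Z^\top P_\Sigma z'$. Both have expected error at most $C\varepsilon_{2s}$ in norm.

Set $\tau^2=\varepsilon_{2s}+n^{-1/2}$. We may assume $\tau\le1$. The learner minimizes
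$$\frac1{2n}\sum_i\Big|y_i-\operatorname{clip}\big(\sqrt n(\hat W\alpha)_i+w_0\big)\Big|\quad\text{over }\|\alpha\|\le B/\tau,\ |w_0|\le B .$$
Using the minimizer $(\hat\alpha,\hat w_0)$, it predicts a random label with mean $\operatorname{clip}(\hat g^\top\hat\alpha+\hat w_0)$.

For the analysis, let $h_{\alpha,w_0}(z)=\operatorname{clip}(z^\top P_\Sigma Z\alpha+w_0)$ and $\hat h=h_{\hat\alpha,\hat w_0}$. We make four comparisons, each of which costs at most $CB\tau$ in expectation.

1. The classifier $\hat h$ is invariant and independent of the test point. Hence $\mathbb E\,\mathrm{err}\le\mathbb EL(\hat h)+CB\varepsilon_{2s}/\tau$.
2. By Fact 1, $\mathbb EL(\hat h)\le\mathbb E\hat L(\hat h)+CB/(\tau\sqrt n)$.
3. The minimized objective differs from $\hat L(h_{\alpha,w_0})$ by at most $B\|\hat W-W\|/\tau$, uniformly over feasible $(\alpha,w_0)$.
4. Let $(w^*,w_0^*)$ attain OPT. Project $w^*$ onto the left singular vectors of $P_\Sigma Z$ with singular value above $\tau$. The projection equals $P_\Sigma Z\alpha$ for some $\|\alpha\|\le B/\tau$, and $\|Z^\top(P_\Sigma Z\alpha-w^*)\|\le B\tau$. For this feasible $\alpha$, we get $\mathbb E\hat L(h_{\alpha,w_0^*})\le\mathrm{OPT}+B\tau$.

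Combining them gives $\mathbb E\,\mathrm{err}\le\mathrm{OPT}+CB\tau$. □

### B.6 Proof of Theorem 3

Throughout, $k\to\infty$ and $\gamma:=k/d\to0$, as holds in all three parts. We describe the posterior of the spurious directions, construct two features with nearly equal posteriors, and then build the hard instances.

#### B.6.1 The Posterior of the Spurious Directions

Fix strengths $\theta_1,\dots,\theta_s\in(a,b)$ and put $\Theta=\operatorname{diag}(\theta_j)$. Draw independent vectors $u_j\sim N(0,\theta_jI_k)$ and $q_j\sim N(0,I_d/d)$. Let $U$ and $Q$ have these columns. The matrix of differences is
$$X=UQ^\top+\Xi,\tag{5}$$
where $\Xi$ is standard Gaussian. Take $\mathcal S_{\rm sp}=\operatorname{range}Q$ and $\mathcal S_{\rm core}=\mathcal S_{\rm sp}^\perp$. Since $U^\top U/k\to\Theta$ and $Q^\top Q\to I$ in probability, we have $\Sigma\in\mathcal C$ with probability $1-o(1)$.

Let $\mathcal G$ be the set of matrices satisfying the bounds in Fact 2. Define
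$$H=X^\top X/d,\qquad \kappa(\theta,\mu)=\frac{1+\theta}{1-(\mu-1-\gamma)\theta+\gamma\theta^2}.$$

**Lemma 3 (Gaussian Posterior).** *The law of $(X,Q)$ in (5) is within $o(1)$ in total variation of the following law. First, $X$ is standard Gaussian conditioned on $\mathcal G$. Then the $q_j\sim N(0,\kappa(\theta_j,H)/d)$ are conditionally independent.*

*Proof.* **Marginal of $X$.** The event $\Omega=\{\|U\|^2\le2bk,\ \|Q\|\le2\}$ has probability $1-o(1)$. Condition the prior on $\Omega$, and let $(U',Q')$ be an independent copy of $(U,Q)$. The $\chi^2$ divergence of the resulting law of $X$ from pure noise satisfies
$$1+\chi^2=\mathbb P(\Omega)^{-2}\,\mathbb E\big[e^{\langle UQ^\top,U'Q'^\top\rangle}1_\Omega1_{\Omega'}\big].$$
Drop $1_\Omega$ and integrate over $Q$. On $\Omega'$, this gives
$$\exp\big(\|Q'U'^\top U\|_F^2/(2d)\big)\le\exp\big(2\|U'^\top U\|_F^2/d\big).$$
Given $U'$, the columns of $U'^\top U$ are independent centered Gaussians with covariance $\preceq2b^2kI_s$. Hence
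$$1+\chi^2\le\mathbb P(\Omega)^{-2}(1-8b^2\gamma)^{-s^2/2}\to1.$$
With Fact 2, this proves the claim about the marginal of $X$.

**Posterior.** Let $\Phi=\frac12\operatorname{tr}[(U^\top U-k\Theta)(Q^\top Q-I)]$. Then
$$\tfrac12\|UQ^\top\|_F^2=\Phi+\tfrac12\sum_j\big(\|u_j\|^2+k\theta_j\|q_j\|^2\big)-\tfrac k2\operatorname{tr}\Theta .$$
In the variables $(U,\sqrt d\,Q)$, the posterior is therefore $\pi_X\propto e^{-\Phi}\tilde\pi_X$. Here $\tilde\pi_X$ is a product over $j$ of centered Gaussians with precision matrices
$$\begin{pmatrix}(1+1/\theta_j)I_k&-X/\sqrt d\\-X^\top/\sqrt d&(1+\gamma\theta_j)I_d\end{pmatrix}.$$
On $\mathcal G$, we have $\|X\|/\sqrt d\le1+2\sqrt\gamma$. Also $1+1/\theta_j\ge1+1/b$. These matrices are thus $\succeq cI$ for small $\gamma$.

The two blocks of $\nabla\Phi$ are $U(Q^\top Q-I)$ and $d^{-1/2}Q(U^\top U-k\Theta)$. Apply Fact 3 and average over $X$. The posterior expectation becomes a prior expectation, so
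$$\mathbb E\big[1_{\mathcal G}\mathrm{KL}(\pi_X\|\tilde\pi_X)\big]\le C\Big(\mathbb E\|U\|_F^2\,\mathbb E\|Q^\top Q-I\|_F^2+\tfrac1d\mathbb E\|Q\|_F^2\,\mathbb E\|U^\top U-k\Theta\|_F^2\Big).$$
The four expectations are $O(k)$, $O(1/d)$, $O(1)$ and $O(k)$. The bound is therefore $O(\gamma)$, and Pinsker's inequality lets us replace $\pi_X$ by $\tilde\pi_X$.

By the Schur complement formula, the covariance of $\sqrt d\,q_j$ under $\tilde\pi_X$ is
$$\Big((1+\gamma\theta_j)I-\frac{\theta_j}{1+\theta_j}H\Big)^{-1}=\kappa(\theta_j,H).\qquad\square$$

#### B.6.2 Two Features That the Pairs Cannot Distinguish

Fix $m\ge2$. Take $\theta_0=0$ and fixed points $a<\theta_1<\dots<\theta_m<b$. Choose weights
$$\omega_j\propto\prod_{i\ne j}|\theta_j-\theta_i|^{-1},\qquad \sum_{j=0}^m\omega_j=2.$$
An $m$-th divided difference vanishes on polynomials of lower degree. Thus
$$\sum_{j=0}^m(-1)^j\omega_j\theta_j^l=0\quad\text{for }0\le l\le m-1.\tag{6}$$
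In particular, the even weights and the odd weights each sum to 1. For independent $q_j\sim N(0,I_d/d)$, define
$$f_+=\sum_{j\text{ even}}\sqrt{\omega_j}\,q_j,\qquad f_-=\sum_{j\text{ odd}}\sqrt{\omega_j}\,q_j,\qquad\beta=\sqrt{\omega_0}.$$
The vector $q_0$ never enters $X$. We define laws $\mathbb P_+$ and $\mathbb P_-$ in two cases.

- **Case $m=s\ge2$.** Generate $X$ by (5) from $q_1,\dots,q_s$. Let $\mathbb P_+$ be the law of $(X,f_+,f_-)$ and $\mathbb P_-$ the law of $(X,f_-,f_+)$.
- **Case $m=2s$.** In world $+$, generate $X$ from the $s$ positive even indices and put $f=f_+$. In world $-$, use the $s$ odd indices and put $f=f_-$. Let $\mathbb P_\pm$ be the laws of $(X,f)$.

Wherever these vectors occur, $f_-\in\mathcal S_{\rm sp}$. Also $\|P_\Sigma f_+\|\to\beta$ and $\|f_\pm\|\to1$ in probability.

**Lemma 4 (Indistinguishability).** *In either case, let $\varphi=\varphi_d$ be measurable with values in $[0,1]$. If $k=O(d^{1-1/m})$, then $\mathbb E_+\varphi\to0$ implies $\mathbb E_-\varphi\to0$, also along subsequences. If $k=o(d^{1-1/m})$, then $\mathbb E_+\varphi-\mathbb E_-\varphi\to0$.*

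*Proof.* Note that $\kappa(0,\mu)=1$. By Lemma 3, we may replace $\mathbb P_\pm$, at total variation cost $o(1)$, by laws $\tilde{\mathbb P}_\pm$ with a common marginal for $X$. Under these laws,
$$f_\pm\mid X\sim N(0,\kappa_\pm(H)/d),\qquad\kappa_\pm(\mu)=\sum_{j\text{ even/odd}}\omega_j\kappa(\theta_j,\mu).$$
When both vectors occur, they are conditionally independent.

On $\mathcal G$, the matrix $H$ has $k$ eigenvalues of the form $\mu=1+\gamma+x\sqrt\gamma$ with $|x|\le7$. At these eigenvalues,
$$\kappa(\theta,\mu)=(1+\theta)\psi_x(\sqrt\gamma\,\theta),\qquad\psi_x(t)=(1-xt+t^2)^{-1}.$$
Expand $\psi_x$ to degree $m-2$. Uniformly over $\theta\in[0,b]$ and $|x|\le7$, this approximates $\kappa$ within $C\gamma^{(m-1)/2}$ by a polynomial in $\theta$ of degree at most $m-1$. By (6),
$$|\kappa_+(\mu)-\kappa_-(\mu)|\le C\gamma^{(m-1)/2}.$$

The other $d-k$ eigenvalues are zero, and $\kappa(\theta,0)=(1+\gamma\theta)^{-1}$. Expanding to degree $m-1$ gives $|\kappa_+(0)-\kappa_-(0)|\le C\gamma^m$.

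For small $\gamma$, all these values of $\kappa_\pm$ lie in $[\frac12,2(1+b)]$. Summing the one-dimensional Gaussian divergences in an eigenbasis of $H$ gives
$$J:=\mathrm{KL}(\tilde{\mathbb P}_-\|\tilde{\mathbb P}_+)\le C(k\gamma^{m-1}+d\gamma^{2m})\le C\,\frac{k^m}{d^{m-1}}.$$
The second claim follows from Pinsker's inequality. The first follows from the data-processing bound
$$\tilde{\mathbb E}_-\varphi\cdot\log(1/\tilde{\mathbb E}_+\varphi)\le J+\log2.\qquad\square$$

#### B.6.3 The Hard Instances

Let $B_0$ be the largest value of $11/\beta$ among the cases above. Each construction below gives a valid instance with the required OPT with probability $1-o(1)$. Extend the learner arbitrarily to invalid inputs. Its worst-case error is then at least its average error under the construction, minus $o(1)$.

**Part (a).** Take $m=s$ and uniform labels. Set
$$z=\tfrac12y(f_++f_-)\ \text{ in training},\qquad z'=\tfrac12y(f_+-f_-)\ \text{ at test time}.$$
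The two differ by a vector in $\mathcal S_{\rm sp}$, and their norms tend to $1/\sqrt2$. The weight $w=2P_\Sigma f_+/\|P_\Sigma f_+\|^2$ gives $w^\top z=y$, so $\mathrm{OPT}=0$.

Let $\varphi(X,x_1,x_2)$ be the learner's expected error when $x_1,x_2$ replace $f_+,f_-$ in these formulas. Swapping $x_1$ with $x_2$ and negating all test labels leaves the learner's input unchanged. Hence
$$\varphi(X,x_1,x_2)+\varphi(X,x_2,x_1)=1,\qquad\text{so}\qquad \mathbb E_+\varphi+\mathbb E_-\varphi=1.$$
The average error is $\mathbb E_+\varphi$. Both claims follow from Lemma 4.

**Part (b).** Take $m=2s$. In both worlds, let $\mathbb P(y=-1)=p$, $z=yf/2$ and $z'=\tilde yf/2$.

- In world $+$, set $\tilde y=y$. As in part (a), $\mathrm{OPT}=0$.
- In world $-$, let $(y,\tilde y)$ equal $(-1,1)$, $(1,-1)$ and $(1,1)$ with probabilities $p$, $p$ and $1-2p$. The core feature is zero, so Assumption 1 holds. Every invariant classifier is constant on the data, so $\mathrm{OPT}=p$.

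Given $(X,f)$, the learner's input and the variables $\tilde y_i$ have the same joint law in both worlds. Let $\varphi(X,f)$ be the expected fraction of outputs that differ from $\tilde y_i$.

The average error in world $+$ is $\mathbb E_+\varphi$, which tends to zero by hypothesis. Lemma 4 gives $\mathbb E_-\varphi\to0$. By the triangle inequality, the average error in world $-$ is at least $2p-\mathbb E_-\varphi=2p-o(1)$.

**Part (c).** Take $m=2s$. As part of the instance, draw an independent $g\sim N(0,I_d/d)$ and put $e=f+\beta g$. For each data point, independently draw:

- a uniform label $y$;
- a fair coin $\zeta\in\{0,1\}$;
- a vector $\rho\sim N(0,8\beta^2I_d/d)$, conditioned on $\|\rho\|\le3$.

The conditioning event has probability $1-o(1)$, since $\beta\le1$. In both worlds, training points are $z=y(e+\zeta\rho)/10$. Test points are
$$z'=\frac y{10}\big(e+\zeta\rho+\Delta\big),\qquad\Delta=\begin{cases}2(f_+-\beta q_0)&\text{in world }+,\\-4f_-&\text{in world }-.\end{cases}$$
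In each world $\Delta\in\mathcal S_{\rm sp}$. With probability $1-o(1)$ over the instance, all feature norms are at most 1.

The norm $\|P_\Sigma e\|$ tends to $\sqrt2\beta$ in world $+$ and to $\beta$ in world $-$. The weight $w=10P_\Sigma e/\|P_\Sigma e\|^2$ therefore has norm at most $11/\beta$ with probability $1-o(1)$. It shows that
$$\mathrm{OPT}\le\mathbb E|w^\top\rho|\le Cd^{-1/2}.$$

We now compare the single test point in the two worlds. In world $-$, given $\zeta=0$,
$$z'=-y(3f-\beta g)/10.$$
In world $+$, the instance, the pairs and the training sample depend on $(q_0,g)$ only through $q_0+g$. The vector $2\beta(q_0-g)\sim N(0,8\beta^2I_d/d)$ is independent of all of them. We may therefore use it as the test point's $\rho$, changing the joint law by $o(1)$. Given $\zeta=1$, this yields
$$z'=y(3f-\beta g)/10.$$

Define $\varphi(X,f)$ as follows. Draw $g$ and a uniform sign $\tilde y$. Run the learner on $X$, a training sample built from $e=f+\beta g$, and the test point $\tilde y(3f-\beta g)/10$. Let $\varphi$ be the probability that it outputs $-\tilde y$.

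The average errors in the two worlds are at least
$$\tfrac12\mathbb E_+\varphi-o(1)\qquad\text{and}\qquad\tfrac12(1-\mathbb E_-\varphi).$$
By Lemma 4, they cannot both tend to zero along any subsequence. If $k=o(d^{1-1/(2s)})$, their sum is at least $\frac12-o(1)$, so one of them is at least $\frac14-o(1)$. □

### B.7 Proof of Corollary 4

The infinite entries follow from Theorem 3(a) and (c).

In the middle column, $\varepsilon_s\to0$. Apply Theorem 1 with $\eta\to0$ slowly enough that its remainder vanishes. Since $\mathrm{err}\le1$, LEA has ratio 2. Conversely, any learner with a finite ratio $R$ satisfies the hypothesis of Theorem 3(b). Thus $Rp\ge2p$, and $R\ge2$.

In the last column, $\varepsilon_{2s}\to0$, and Theorem 2 gives ratio 1. A batch learner can apply that rule to each test point. No smaller ratio is possible, since $z=0$ with uniform labels forces $\mathbb E\,\mathrm{err}=\mathrm{OPT}=\frac12$. □
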